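\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newcommand{\inp}{\mathit{input}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\op}[1]{\mathsf{#1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Middleweight PINQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Exact Privacy Budgets and the Price of Enforcing Them}
\institute{}
\maketitle

\begin{abstract}
Ebadi and Sands proved that every client of Featherweight PINQ is differentially private. We enlarge their model with nested, adaptively queried partitions and secret random splits, whose parts may be recombined freely. For pure, concentrated and Gaussian differential privacy we determine exactly which budget rules protect all clients. For pure privacy the best rule is one backward pass over the computation. For the other two notions we give a polynomial-time rule that overcharges by at most a factor $\omega$, the number of routes along which one change can reach a queried table. We prove that this factor is optimal for every $\omega\ge2$ unless $\mathrm{P}=\mathrm{NP}$. Even a system that inspects the data cannot improve on it, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
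\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} limits the influence of one record on the distribution of a published result. McSherry's PINQ \cite{pinq} enforces such a limit at run time. An untrusted program transforms and queries protected tables, and the system refuses any query that the privacy budget cannot pay for. The rule that prices the queries must be safe. It should also be as generous as possible, since any overcharge has to be met with extra noise.

\paragraph{What Is Known about PINQ}
The end-to-end guarantees closest to this work are the following.
\begin{enumerate}
\item Ebadi and Sands \cite{fpinq} prove that Featherweight PINQ with budget $B$ is $B$-differentially private for every client. Transformations may have several arguments, but a partition must be consumed at once by one batch of queries. They leave general partitions open.
\item The privacy theorem of Ektelo \cite{ektelo} extends that proof to nested partitions with adaptive queries. Its budget algorithm passes each request to a single parent, so it describes computations shaped like trees.
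\end{enumerate}
Three matters are not settled by these results.
\begin{itemize}
\item Parts of partitions can be combined again, with each other and with their ancestors. Some may be random samples \cite{sampling} that stay secret while they are queried repeatedly.
\item Both theorems give sufficient conditions only. They do not say whether a more generous rule would be safe.
\item Both concern pure privacy, where a change of $d$ records costs $d$ times as much as a change of one. For concentrated \cite{zcdp} and Gaussian \cite{gdp} privacy the factor is $d^2$. Gaboardi, Hay and Vadhan \cite{frameworks} remark that adapting PINQ to such a notion ``seems non-trivial, especially if one wants to provide tight privacy accounting''.
\end{itemize}
In this paper we address all three in one model, \emph{Middleweight PINQ}. For each of the three notions we assign an explicit cost to the history of a computation. Theorem~\ref{thm:exact} says that a budget rule protects all clients \emph{if and only if} it keeps this cost within the budget. The theorem of \cite{fpinq} is a special case of the ``if'' direction.

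We then ask how closely the cost can be tracked in polynomial time. The pure cost is easy to compute. The cost for the other two notions can be tracked within a factor $\min(\omega,\sqrt m)$, where $m$ is the number of queries and $\omega$ counts simultaneous routes from the input to a queried table (Theorem~\ref{thm:efficient}). Under standard complexity assumptions, no constant below $\omega$ is achievable and some power of $m$ is unavoidable (Theorem~\ref{thm:hard}). The threshold $\omega$ persists for randomised systems that may read the data, experiment with the transformations and alter the answers (Theorem~\ref{thm:monitor}).

\section{PINQ}\label{sec:pinq}

Listing~\ref{lst:example}, written in the style of PINQ, shows the difficulty. The input is partitioned in two ways, parts are concatenated, and three counts are taken with the same privacy parameter $w$.

\begin{lstlisting}[caption=Recombining parts,label=lst:example]
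var keys = new [] {0,1};
var sex = data.Partition(keys, r => r.sex);
var age = data.Partition(keys, r => r.age < 65 ? 0 : 1);
var X = sex[0].Concat(age[0]);
var Y = sex[0].Concat(age[1]);
var Z = sex[0].Concat(sex[1]);
X.NoisyCount(w); Y.NoisyCount(w); Z.NoisyCount(w);
\end{lstlisting}

One could propagate scaling factors forwards as in \cite{fpinq}, letting each part inherit the factor of its parent. Then $X$, $Y$ and $Z$ all get factor $2$. The charge is $6w$ under pure privacy and $12w$ when factors are squared. Yet one record changes $(X,Y,Z)$ by at most $(2,1,1)$ or $(1,2,1)$ records, so the true costs are $4w$ and $6w$.

PINQ propagates charges backwards instead, taking a maximum at each partition. This gives $\max(3w,w)+\max(w,w)=4w$, which is right for pure privacy. The obvious adaptation to Gaussian noise is to square the stability constants on the way back. Here they all equal $1$, so the charge is again $4w$, which is too little. The missing $2w$ is the cross term between two routes that meet in one table.

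\section{Idealised Program}

We keep the idealisation of \cite{fpinq}: the client reaches the data only through the API, and declared stabilities and privacy parameters are correct. A \emph{table} is a finite set of records. Records are binary strings, so tuples can be encoded as records. Tables $T,T'$ are \emph{neighbours} if their symmetric difference $T\ominus T'$ has one element.

The client refers to tables by names. At the start the only name is $\inp$, and each new table gets a fresh name. Mutable table variables can be simulated by the client. Besides an idle step, there are four commands.

\paragraph{Assignment}
In $v:=F(u_1,\dots,u_n)$ the transformation $F$ has \emph{stability} $(c_1,\dots,c_n)\in\mathbb N^n$. This means that replacing its $i$th argument by a neighbour changes the result by at most $c_i$ records. Arguments may repeat, and $n=0$ gives a literal table.

\paragraph{Partition}
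The command $(v_1,\dots,v_k):=\op{partition}(u,f)$ puts each record $r$ of $u$ into the part $v_{f(r)}$.

\paragraph{Split}
The command $(v_1,\dots,v_k):=\op{split}(u,p)$ puts each record of $u$ independently into $v_j$ with probability $p_j>0$, where $\sum_jp_j=1$. The outcome is hidden from the client. Poisson sampling is the case $k=2$.

\paragraph{Query}
The command $\op{query}(u,Q,w)$ applies a $w$-private randomised function $Q$ to $u$. We call $w>0$ its \emph{weight}. Results lie in a countable set $\Val\supseteq\mathbb Z$. The meaning of ``$w$-private'' is fixed for the whole system to be one of the following.

\begin{definition}[Privacy Notions]\label{def:notions}
For distributions $P,P'$ and $w\ge0$, the relation $P\approx_wP'$ means:
\begin{enumerate}
\item \emph{pure}: $e^{-w}P(S)\le P'(S)\le e^wP(S)$ for all events $S$;
\item \emph{concentrated}: the R\'enyi divergences $D_\alpha(P\|P')$ and $D_\alpha(P'\|P)$ are at most $\alpha w/2$ for all $\alpha>1$;
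\item \emph{Gaussian}: some Markov kernel maps $\mathcal N(0,1)$ to $P$ and $\mathcal N(\sqrt w,1)$ to $P'$.
\end{enumerate}
A randomised function $Q$ is \emph{$w$-private} if $Q(T)\approx_wQ(T')$ for all neighbours $T,T'$. The last two notions are called \emph{quadratic}.
\end{definition}
In the usual terminology these are $w$-DP, $(w/2)$-zCDP and $\sqrt w$-GDP.

\paragraph{Client Program Model}
Each command returns a label: $\tau$ if it is not a query, and otherwise a value or the refusal $\bot$. A \emph{trace} is a finite sequence of labels. The deterministic transition systems of \cite{fpinq} choose each command from the labels seen so far, and we take this as the definition.

\begin{definition}[Client Program]
A \emph{client} maps each trace to a next command, which reads only names that already exist.
\end{definition}

\section{Middleweight PINQ}

We now describe the protected system, its transitions, and the two costs that appear in the main theorem.

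\subsection{The Protected System}

\paragraph{The Ledger}
The secret state is an environment $E$ that maps names to tables. The public state is a \emph{ledger} $L$, which lists the assignments, partitions, splits and answered queries so far. An entry keeps the names involved and the parameters $(c_1,\dots,c_n)$, $k$, $p$ or $w$. It omits the functions $F$, $f$ and $Q$. Any well-formed list of such entries is a ledger. For a query entry $q$ we write $u_q$ for its table name and $w_q$ for its weight.

\paragraph{The Accountant}
Since we want to compare budget rules, we make the rule a parameter.

\begin{definition}[Accountant]
An \emph{accountant} is a set $\Acc$ of ledgers. It \emph{admits} $L$ if every prefix of $L$ that ends in a query entry belongs to $\Acc$.
\end{definition}

\subsection{The Middleweight PINQ Transition System}

\begin{definition}[Semantics]
Fix a client and an accountant $\Acc$. A configuration is a triple $\langle t,E,L\rangle$, where $t$ is a trace. On input $T$ the initial configuration has empty trace, empty ledger and $E(\inp)=T$. Figure~\ref{fig:semantics} gives the possible steps.
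\end{definition}

\begin{figure}[ht]
\centering\small
\begin{tabular}{l|c|l|c|c}
Command & Label & New tables & Ledger & Probability\\\hline
idle & $\tau$ & none & $L$ & $1$\\
assignment & $\tau$ & $F(E(u_1),\dots,E(u_n))$ & $L^+$ & $1$\\
partition & $\tau$ & $\{r\in E(u)\mid f(r)=j\}$, $j\le k$ & $L^+$ & $1$\\
split & $\tau$ & $S_1\uplus\dots\uplus S_k=E(u)$ & $L^+$ & $\prod_jp_j^{|S_j|}$\\
query, $L^+\in\Acc$ & $y$ & none & $L^+$ & $\Pr[Q(E(u))=y]$\\
query, $L^+\notin\Acc$ & $\bot$ & none & $L$ & $1$
\end{tabular}
\caption{Operational semantics. The command is the client's choice at $t$, and $L^+$ is $L$ extended by its entry. The label is appended to $t$ and the new tables are added to $E$.}
\label{fig:semantics}
\end{figure}

\paragraph{The Pure Cost}
Going through the names from the newest to the oldest, define
\begin{equation}\label{eq:pure}
x_u=\sum_{q:\,u_q=u}w_q
+\sum_{\substack{v:=F(u_1,\dots,u_n)\\ i:\ u_i=u}}c_ix_v
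+\sum_{\substack{\text{partitions}\\\text{of }u}}\max_jx_{v_j}
+\sum_{\substack{\text{splits}\\\text{of }u}}\ln\sum_jp_je^{x_{v_j}} .
\end{equation}
The \emph{pure cost} is $C(L)=x_{\inp}$. The first three terms are the bookkeeping of PINQ itself. The fourth generalises the familiar formula $\ln(1+p(e^x-1))$ for amplification by sampling (see \cite{bbg}). Evaluating \eqref{eq:pure} takes linearly many real operations. All of them are monotone, so rounding upwards is safe.

\paragraph{The Quadratic Cost}
View $L$ as an acyclic multigraph on the names. An assignment gives an edge of weight $c_i$ from $u_i$ to $v$ for each $i$ with $c_i\ge1$. A partition or split gives an edge of weight $1$ from $u$ to each part. For a path $\rho$, let $c(\rho)$ be the product of its edge weights.

\begin{definition}[Routing and Flow]
A \emph{routing} $\sigma$ selects one part of every partition and every split. A path is \emph{live} if it enters no unselected part. Let $\Pi^\sigma_u$ be the set of live paths from $\inp$ to $u$. The \emph{flow} into $u$ and the \emph{quadratic cost} are
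\[
d^\sigma_u=\sum_{\rho\in\Pi_u^\sigma}c(\rho),
\qquad
G(L)=\max_\sigma\sum_qw_q\,(d^\sigma_{u_q})^2 .
\]
\end{definition}
Thus $d^\sigma_{\inp}=1$, an assignment has $d^\sigma_v=\sum_ic_id^\sigma_{u_i}$, and a partition or split hands the whole flow of $u$ to the selected part.

\paragraph{Understanding the Costs}
For Listing~\ref{lst:example} we get $C=4w$ and $G=6w$, as expected. The saving over forward scaling factors can be exponential. If a table is cut in two and reassembled $h$ times in succession, the forward factor is $2^h$, while every flow is at most $1$.

The cross terms of Section~\ref{sec:pinq} are governed by the following parameter.

\begin{definition}[Multiplicity]
Let $\omega_u=\max_\sigma|\Pi^\sigma_u|$. The \emph{multiplicity} $\omega(L)$ is the largest of $1$ and the numbers $\omega_{u_q}$. We write $m(L)$ for the number of query entries.
\end{definition}
Multiplicity does not depend on the size of the positive stabilities. It equals $1$ when all transformations are unary, and also for unions of distinct cells of one partition of the input. In Listing~\ref{lst:example} it equals $2$.

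\section{Differential Privacy for Middleweight PINQ}

We first determine which accountants protect every client, and then how generous an efficient one can be.

\subsection{Trace Semantics}

Let $\Pr_T[t]$ be the probability that the first $|t|$ labels on input $T$ form $t$. Because of splits, a trace does not determine the environment. It does determine everything else. By induction on its length, $t$ fixes the commands issued, the decisions of the accountant, and the resulting ledger $L(t)$. Call $t$ \emph{consistent} if each label is of the kind ($\tau$, $\bot$ or a value) that these decisions require. Summing the probabilities of Figure~\ref{fig:semantics} over the hidden outcomes gives the following.

\begin{lemma}[Traces]\label{lem:trace}
An inconsistent trace has probability $0$ on every input. If $t$ is consistent, then $L(t)$ is admitted and
\[
\Pr\nolimits_T[t]=\Ex\Big[\prod_q\Pr[Q_q(E(u_q))=y_q]\Big].
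\]
Here $Q_q$ and $y_q$ are the queries and answers fixed by $t$. The expectation is over the environment $E$ obtained by running on $T$ the table-building commands fixed by $t$.
\end{lemma}

\begin{definition}[Soundness]
An accountant is \emph{$B$-sound} if, for every client and every $n$, the first $n$ labels are a $B$-private function of the input table.
\end{definition}

\begin{theorem}[Exact Budgets]\label{thm:exact}
Let $B\ge0$.
\begin{enumerate}
\item For pure privacy, an accountant is $B$-sound if and only if $C(L)\le B$ for every ledger $L$ that it admits. Moreover, under any accountant, every consistent trace $t$ and all tables $T,T'$ satisfy
\[
\Pr\nolimits_{T'}[t]\le\exp\big(C(L(t))\cdot|T\ominus T'|\big)\Pr\nolimits_T[t].
\]
\item For either quadratic notion, an accountant is $B$-sound if and only if $G(L)\le B$ for every ledger $L$ that it admits.
\end{enumerate}
\end{theorem}
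The proof is in Appendix~\ref{app:exact}. The clients that show necessity are not adaptive, and their only functions are tagged copying of records, constant keys and noisy counts.

\begin{corollary}[The Most Generous Accountant]
The accountant $\{L\mid C(L)\le B\}$ is $B$-sound for pure privacy, and it admits every ledger that any $B$-sound accountant admits. The same holds for $\{L\mid G(L)\le B\}$ and the quadratic notions.
\end{corollary}

This contains the guarantee of \cite{fpinq}. A parallel query there is a partition followed by one query of weight $\epsilon$ on each part, after which the parts are never used. If the partitioned table has scaling factor $s$, then unfolding \eqref{eq:pure} shows that the first of these queries raises $C$ by $s\epsilon$ and the others leave it unchanged. So $C$ is the budget spent by Featherweight PINQ, and the same queries are refused.

\subsection{Efficient Enforcement}

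From now on the notion is quadratic, the budget $B>0$ is a fixed rational, and ledgers have rational parameters written in binary.

\begin{definition}[Slack]
An accountant has \emph{slack} $R\ge1$ on a class of ledgers if it admits every $L$ in the class with $R\cdot G(L)\le B$. The factor $R$ may depend on $L$.
\end{definition}
For Gaussian counts, slack $R$ means that $R$ times the necessary noise variance always suffices for admission. Put $s_u=\max_\sigma d^\sigma_u$ and $\widehat G=\min(G_1,G_2)$, where
\[
G_1(L)=\max_\sigma\sum_qw_q\,\omega_{u_q}\sum_{\rho\in\Pi^\sigma_{u_q}}c(\rho)^2,
\qquad
G_2(L)=\max_\sigma\sum_qw_q\,s_{u_q}d^\sigma_{u_q}.
\]

\begin{theorem}[An Efficient Accountant]\label{thm:efficient}
The number $\widehat G(L)$ is computable in polynomial time, and
\[
G(L)\le\widehat G(L)\le\min\big(\omega(L),\sqrt{m(L)}\big)\,G(L).
\]
Hence $\{L\mid\widehat G(L)\le B\}$ is $B$-sound and has slack $\min(\omega,\sqrt m)$. In particular it is exact at multiplicity $1$.
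\end{theorem}
The proof is in Appendix~\ref{app:efficient}. The rule $G_1$ repairs the unsound rule of Section~\ref{sec:pinq} by multiplying each weight by the multiplicity of its table. The next theorem, proved in Appendix~\ref{app:hard}, says that this simple repair cannot be improved in the worst case.

\begin{theorem}[The Threshold]\label{thm:hard}
The following hold even for ledgers without splits in which all stabilities are $1$.
\begin{enumerate}
\item Let $\omega\ge2$ be an integer and $R<\omega$ a constant. Suppose that a $B$-sound accountant $\Acc$ has slack $R$ on ledgers of multiplicity at most $\omega$. If $\Acc\in\mathrm P$ then $\mathrm P=\mathrm{NP}$, and if $\Acc\in\mathrm{NP}$ then $\mathrm{NP}=\mathrm{coNP}$.
\item Suppose that for every $c>0$ some $B$-sound accountant in $\mathrm P$ has slack $m^c$. Then 3SAT can be solved in time $2^{O(n^\gamma)}$ for every $\gamma>0$, so the Exponential Time Hypothesis fails.
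\end{enumerate}
\end{theorem}
The statement about $\mathrm{NP}$ covers designs in which the client justifies its ledger with a short, efficiently checkable certificate, such as a typing derivation.

\paragraph{Looking at the Data}
When all transformations act record by record, there is a way around Theorem~\ref{thm:hard}: compute what each actual record costs, and drop those that cost too much \cite{personal,fz}. We show that no method of this kind extends to arbitrary stable transformations.

A \emph{counting client} is a fixed finite list of commands without splits, whose queries are the real-valued counts $|E(u)|+\mathcal N(0,1/w)$.

\begin{definition}[Monitor]
A \emph{monitor} is a randomised algorithm that receives the ledger $L$ of a counting client and the input $T$. It has oracle access to the client's transformations and key functions. Its running time is polynomial in the size of $L$ plus the total size of $T$ and the tables the client builds from $T$. It either \emph{passes}, and the noisy counts are released with fresh noise, or it names any other distribution from which the release is drawn.

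It is \emph{$B$-sound} if the release is $B$-private for every counting client. It has \emph{slack $R$ at multiplicity $\omega$} if it passes with probability at least $1-\eta(|T|)$ whenever $\omega(L)\le\omega$ and $R\cdot G(L)\le B$. Here $\eta$ is a fixed function with $\eta(n)\to0$.
\end{definition}
A monitor may thus refuse, drop records or add noise, and it need not announce that it has done so. Theorem~\ref{thm:efficient} gives a sound monitor with slack $\omega$ that never reads the data: the counts form a Gaussian mechanism whose sensitivity, in units of the noise, is at most $\sqrt{G(L)}$ (Lemma~\ref{lem:dominate}).

\begin{theorem}[Data Access Does Not Help]\label{thm:monitor}
Let $\omega\ge2$ be an integer and $R<\omega$ a constant. If some $B$-sound monitor has slack $R$ at multiplicity $\omega$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
The proof, in Appendix~\ref{app:monitor}, hides an expensive routing inside stable transformations. The routing separates two nearby inputs, but cannot be detected from either of them.

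\section{Related Work}

The client model and the use of traces come from Featherweight PINQ \cite{fpinq}, which builds on \cite{personal}. The closest later result is the privacy theorem of Ektelo \cite{ektelo}, whose key lemma goes through the tables in reverse topological order. Our argument for pure privacy also runs backwards. Its invariant concerns the joint likelihood of all remaining answers, which is what accommodates shared descendants and secret randomness. It resembles the sensitivity contexts of Fuzz \cite{fuzz}. Ebadi, Antignac and Sands \cite{sampling} show how a range of sampling operations can be implemented correctly in PINQ. We claim no novelty for the separate terms of \eqref{eq:pure}, only for the theorem that their unrestricted adaptive combination is sound and exact.

An accountant is a kind of privacy filter \cite{rruv}. Adding up adaptively chosen parameters is known to be safe for R\'enyi privacy \cite{fz} and for Gaussian privacy \cite{st,kth}, and the induction in Appendix~\ref{app:quad} is that argument. What we supply is the quantity to be added up, and its optimality. Henzinger, Safavi and Vadhan \cite{hsv} prove concurrent parallel and filter composition theorems for these notions. There the neighbouring relation of each component is given, whereas here it must be derived from a graph of transformations. Regehr et al.\ \cite{residues} show that exact accounting of whole privacy profiles need not survive adaptivity, so a statement like Theorem~\ref{thm:exact} should not be expected for every notion.

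Xiao and Tao \cite{xiaotao} and Smith et al.\ \cite{overlap} prove that it is NP-hard to compute the sensitivity, or the maximum overlap, of a set of conjunctive queries. That hardness comes from the content of the predicates and affects pure privacy too. Ours comes from the shape of the computation alone, is absent for pure privacy, and meets an algorithm at the exact constant. Computing $G$ is a norm maximisation problem, and Label Cover is a standard source of hardness for such problems (see \cite{blt}). Testing several neighbours of a vertex for agreement goes back to Feige \cite{feige}.

Hiding the bad behaviour of a black-box function where few queries can find it is the idea behind lower bounds for local Lipschitz filters \cite{ajmr} and privacy wrappers \cite{lrss}. In Theorem~\ref{thm:monitor}, by contrast, every black box honours its declared stability, and the obstacle is computational.

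\section{Limitation and Extension}

\paragraph{The Number of Queries}
The dependence on $\omega$ is settled exactly, but the dependence on $m$ is not. We prove that slack $m^{1/2}$ is achievable and, under the Exponential Time Hypothesis, that slack $m^c$ is not for some $c>0$. The best exponent remains open.

\paragraph{What the Accountant Knows}
Necessity in Theorem~\ref{thm:exact} is relative to the ledger. A system that knows more about a particular transformation or query may safely charge less for it. Theorem~\ref{thm:monitor} treats transformations as black boxes, and does not exclude better monitors for a restricted library. Side channels and queries satisfying only $(\epsilon,\delta)$-privacy are not modelled.

\paragraph{Extensions to the API}
The ledger is a function of the trace, so the client may be told the current cost, or the price of a proposed query, free of charge. This carries over the budget queries proposed in \cite{fpinq}. Randomised clients are also covered, by conditioning on their coins.

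\section{Conclusion}

We have characterised the safe budget rules for a model of PINQ with unrestricted partitioning, sampling and recombination. Under pure privacy, PINQ's backward bookkeeping with one more term for splits is the most generous safe rule. Under concentrated and Gaussian privacy a most generous rule also exists, but it is intractable. An efficient system can come within a factor $\omega$ of it, and under standard assumptions no closer.

\begin{thebibliography}{99}
\bibitem{ajmr} P.~Awasthi, M.~Jha, M.~Molinaro, S.~Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. RANDOM 2012.
\bibitem{bbg} B.~Balle, G.~Barthe, M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
\bibitem{blt} V.~Bhattiprolu, E.~Lee, M.~Tulsiani. Separating the NP-hardness of the Grothendieck problem from the little-Grothendieck problem. ITCS 2022.
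\bibitem{zcdp} M.~Bun, T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016-B.
\bibitem{gdp} J.~Dong, A.~Roth, W.~Su. Gaussian differential privacy. J.~Royal Statistical Society B 84(1), 2022.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{sampling} H.~Ebadi, T.~Antignac, D.~Sands. Sampling and partitioning for differential privacy. PST 2016.
\bibitem{fpinq} H.~Ebadi, D.~Sands. Featherweight PINQ. arXiv:1505.02642; J.~Privacy and Confidentiality 7(2), 2016.
\bibitem{personal} H.~Ebadi, D.~Sands, G.~Schneider. Differential privacy: now it's getting personal. POPL 2015.
\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. J.~ACM 45(4), 1998.
\bibitem{fz} V.~Feldman, T.~Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS 2021.
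\bibitem{frameworks} M.~Gaboardi, M.~Hay, S.~Vadhan. Programming frameworks for differential privacy. arXiv:2403.11088.
\bibitem{hsv} M.~Henzinger, R.~Safavi, S.~Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.
\bibitem{kth} A.~Koskela, M.~Tobaben, A.~Honkela. Individual privacy accounting with Gaussian differential privacy. ICLR 2023.
\bibitem{lrss} E.~Linder, S.~Raskhodnikova, A.~Smith, T.~Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
\bibitem{pinq} F.~McSherry. Privacy integrated queries. SIGMOD 2009.
\bibitem{mr} D.~Moshkovitz, R.~Raz. Two-query PCP with subconstant error. J.~ACM 57(5), 2010.
\bibitem{fuzz} J.~Reed, B.~Pierce. Distance makes the types grow stronger. ICFP 2010.
\bibitem{residues} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, M.~L\'ecuyer. Privacy filters are captured by residues. arXiv:2602.15815.
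\bibitem{rruv} R.~Rogers, A.~Roth, J.~Ullman, S.~Vadhan. Privacy odometers and filters: pay-as-you-go composition. NIPS 2016.
\bibitem{st} A.~Smith, A.~Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
\bibitem{overlap} J.~Smith, H.~J.~Asghar, G.~Gioiosa, S.~Mrabet, S.~Gaspers, P.~Tyler. Making the most of parallel composition in differential privacy. PETS 2022.
\bibitem{xiaotao} X.~Xiao, Y.~Tao. Output perturbation with query relaxation. VLDB 2008.
\bibitem{ektelo} D.~Zhang, R.~McKenna, I.~Kotsogiannis, G.~Bissias, M.~Hay, A.~Machanavajjhala, G.~Miklau. Ektelo: a framework for defining differentially-private computations. arXiv:1808.03555.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Both necessity arguments use the \emph{canonical client} of a ledger $L$ and a routing $\sigma$. It issues the entries of $L$ in order and then idles. For stability $(c_1,\dots,c_n)$ it uses
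\[
\op{Copy}(T_1,\dots,T_n)=\{\langle i,j,r\rangle\mid 1\le i\le n,\ 1\le j\le c_i,\ r\in T_i\}.
\]
This function has the required stability, and its result has size $\sum_ic_i|T_i|$. Each partition uses the constant key that points to the part selected by $\sigma$. The queries are specified below. If $L$ is admitted, no query is refused. On input $\emptyset$ all tables are empty.

\subsection{Pure Privacy}

Number the entries of a ledger $1,\dots,\ell$. For a name $u$ that exists after entry $i$, let $x^i_u$ be the sum of those terms of \eqref{eq:pure} that come from entries after $i$. Then $x^\ell_u=0$ and $x^0_{\inp}=C(L)$. If entry $i$ creates $v$, then $x_v^i=x_v$.

\paragraph{Sufficiency}
Fix a consistent trace $t$, and with it the commands and answers behind $L(t)$. Let $E$ be \emph{any} environment on the names that exist after entry $i$, reachable or not. Run the remaining table-building commands from $E$, and let $\Lambda_i(E)$ be the expectation of $\prod_{q>i}\Pr[Q_q(E(u_q))=y_q]$. We claim that for all $E,E'$,
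\begin{equation}\label{eq:invariant}
\Lambda_i(E')\le\exp\Big(\sum_ux^i_u\,|E(u)\ominus E'(u)|\Big)\Lambda_i(E).
\end{equation}
For $i=\ell$ both sides are $1$. Assume \eqref{eq:invariant} for $i$; we prove it for $i-1$. By changing one record at a time, we may suppose that $E$ and $E'$ differ in one record $r$ of one table $u$. We must then obtain the factor $\exp(x_u^{i-1})$. Consider entry $i$.

\medskip\noindent\textbf{Case 1: it does not read $u$.}
Its new tables have the same distribution in both runs, and if it is a query its factor is the same. The hypothesis gives $\exp(x_u^i)$, and $x_u^i=x_u^{i-1}$.

\medskip\noindent\textbf{Case 2: query on $u$.}
Its factor changes by at most $e^w$, and $x_u^{i-1}=x_u^i+w$.

\medskip\noindent\textbf{Case 3: assignment.}
Changing the arguments one at a time shows that the new table $v$ differs in at most $\sum_{j:u_j=u}c_j$ records. The hypothesis gives the exponent $x^i_u+\sum_{j:u_j=u}c_jx_v=x^{i-1}_u$.

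\medskip\noindent\textbf{Case 4: partition of $u$.}
Only the part $v_{f(r)}$ differs, and by one record. The exponent is at most $x^i_u+\max_jx_{v_j}=x_u^{i-1}$.

\medskip\noindent\textbf{Case 5: split of $u$.}
Write $E^+$ for the one of $E,E'$ that has $r$ in $u$, and $E^-$ for the other. Let $S$ be the random tuple of parts of $E^-(u)$, and let $S^j$ be $S$ with $r$ added to part $j$. Then
\[
\Lambda_{i-1}(E^-)=\Ex\,\Lambda_i(E^-,S),\qquad
\Lambda_{i-1}(E^+)=\sum_jp_j\,\Ex\,\Lambda_i(E^+,S^j).
\]
The hypothesis, applied in both directions for each $S$, gives
\[
e^{-x^i_u}\Big(\sum_jp_je^{-x_{v_j}}\Big)\Lambda_{i-1}(E^-)
\le\Lambda_{i-1}(E^+)\le
e^{x^i_u}\Big(\sum_jp_je^{x_{v_j}}\Big)\Lambda_{i-1}(E^-).
\]
The factor on the right is $\exp(x_u^{i-1})$. The factor on the left is at least its reciprocal, because $(\sum_jp_je^{-x_{v_j}})(\sum_jp_je^{x_{v_j}})\ge1$ by Cauchy--Schwarz.

\medskip
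This proves \eqref{eq:invariant}. By Lemma~\ref{lem:trace}, the case $i=0$ is the inequality in the theorem. Since $L(t)$ is admitted, sufficiency follows by summing over traces.

\paragraph{Necessity}
Let $L$ be admitted. Let $\sigma$ select a part with largest $x_{v_j}$ in each partition. Give the canonical client the queries $Q(T)=|T|+Z$, where $\Pr[Z=z]$ is proportional to $e^{-w|z|}$ on $\mathbb Z$. These are $w$-private.

On a one-record input $\{r\}$ all table sizes are bounded by some integer $\Delta$. Let $t$ be the consistent trace of length $\ell$ in which every answer is $\Delta$. By Lemma~\ref{lem:trace},
\[
\Pr\nolimits_{\{r\}}[t]\,/\Pr\nolimits_\emptyset[t]=\Ex\exp\Big(\sum_qw_q|E(u_q)|\Big).
\]
Downward induction on $i$ gives
\[
\Ex\Big[\exp\Big(\sum_{q>i}w_q|E(u_q)|\Big)\Bigm|\text{the tables after entry }i\Big]
=\exp\Big(\sum_ux^i_u|E(u)|\Big).
\]
Indeed, a query adds $w|E(u)|$ to the exponent. For an assignment, $x_v|E(v)|=\sum_jc_jx_v|E(u_j)|$. For a partition, $\sum_jx_{v_j}|E(v_j)|=|E(u)|\max_jx_{v_j}$. For a split, independence of the records gives $\Ex\exp(\sum_jx_{v_j}|E(v_j)|)=(\sum_jp_je^{x_{v_j}})^{|E(u)|}$. At $i=0$ the ratio above is therefore $e^{C(L)}$, and soundness forces $C(L)\le B$.

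\subsection{Quadratic Notions}\label{app:quad}

We use four standard facts about both notions \cite{zcdp,gdp}.
\begin{description}
\item[(Order)] The relation $\approx_w$ is preserved by post-processing and by increasing $w$. The Gaussian relation implies the concentrated one.
\item[(Groups)] If $Q$ is $w$-private and $|T\ominus T'|=d$, then $Q(T)\approx_{d^2w}Q(T')$.
\item[(Composition)] If $P\approx_aP'$ on a countable set and $P_y\approx_bP'_y$ for every $y$, then the joint laws of $y$ and the subsequent draw are related by $\approx_{a+b}$.
\item[(Mixtures)] If $P_\theta\approx_wP'_\theta$ for all $\theta$, the same holds for their mixtures over a common law of $\theta$. This follows from joint convexity of $e^{(\alpha-1)D_\alpha}$, or from convexity of the Gaussian trade-off function.
\end{description}

\begin{lemma}\label{lem:dominate}
Suppose that numbers $\delta_u\ge0$ satisfy $\delta_{\inp}\le1$, $\delta_v\le\sum_ic_i\delta_{u_i}$ for each assignment, and $\sum_j\delta_{v_j}=\delta_u$ for each partition and split. Then $\sum_qw_q\delta_{u_q}^2\le G(L)$.
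\end{lemma}
\begin{proof}
Draw a routing by selecting, independently in each partition and split, the part $v_j$ with probability $\delta_{v_j}/\delta_u$. If $\delta_u=0$, select any part. We show $\Ex\,d^\sigma_v\ge\delta_v$ in order of creation. For assignments this is linearity. For a part $v_j$ of $u$ with $\delta_u>0$, the flow $d^\sigma_u$ depends only on earlier selections. Hence $\Ex\,d^\sigma_{v_j}=(\delta_{v_j}/\delta_u)\,\Ex\,d^\sigma_u\ge\delta_{v_j}$. If $\delta_u=0$ then $\delta_{v_j}=0$. By Jensen's inequality, $\sum_qw_q\delta_{u_q}^2\le\Ex\sum_qw_q(d^\sigma_{u_q})^2\le G(L)$. \qed
\end{proof}

Write $\tail(z)=\Pr[\mathcal N(0,1)\ge z]$.

\begin{lemma}\label{lem:tail}
Let $b\ge0$, $\mu>\sqrt b$ and $0<\pi\le1$. There are $z\in\mathbb R$ and $\gamma\in(0,1)$ with the following property. If some event $S$ has $P(S)\le\tail(z)+\gamma$ and $P'(S)\ge\pi\tail(z-\mu)-\gamma$, then $P\approx_bP'$ fails for both quadratic notions.
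\end{lemma}
\begin{proof}
By H\"older's inequality, $P\approx_bP'$ implies $P'(S)^\alpha\le e^{\alpha(\alpha-1)b/2}P(S)^{\alpha-1}$ for all $\alpha>1$. Put $z=\alpha\mu$. Since $\ln\tail(y)=-y^2/2-O(\ln y)$ as $y\to\infty$,
\[
\ln\frac{(\pi\tail(z-\mu))^\alpha}{\tail(z)^{\alpha-1}}
=\frac{\alpha(\alpha-1)\mu^2}{2}+O(\alpha\ln\alpha).
\]
For large $\alpha$ this strictly exceeds $\alpha(\alpha-1)b/2$. Fix such an $\alpha$. By continuity the strict inequality survives a small perturbation $\gamma$ of both probabilities. \qed
\end{proof}

\paragraph{Sufficiency}
Fix a client, a length $n$ and neighbours $T,T'$. Draw in advance an independent uniform number in $[0,1]$ for each pair of a step and a possible record, and use it to place that record if the step is a split. By (Mixtures) we may fix these numbers, with the same values for both inputs. Each split then acts as a partition.

Every consistent trace $t$ now determines environments $E_t,E'_t$ for the two inputs. The distances $\delta_u=|E_t(u)\ominus E'_t(u)|$ satisfy the conditions of Lemma~\ref{lem:dominate}. As $L(t)$ is admitted,
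\[
a(t):=\sum_qw_q\delta_{u_q}^2\le G(L(t))\le B .
\]
Let $P_t,P'_t$ be the laws of the next $n-|t|$ labels from the two configurations at $t$. These are defined even if $t$ has probability $0$. We show $P_t\approx_{B-a(t)}P'_t$ by downward induction on $|t|$.

For $|t|=n$ the laws coincide. A step with label $\tau$ or $\bot$ is the same for both inputs and leaves $a$ unchanged. For an answered query of weight $w$ on $u$, (Groups) relates the two answer distributions by $\approx_{w\delta_u^2}$. For every answer $y$ we have $a(ty)=a(t)+w\delta_u^2$, so the hypothesis relates the continuations by $\approx_{B-a(t)-w\delta_u^2}$. Now apply (Composition). The case of the empty trace is $B$-soundness.

\paragraph{Necessity}
Suppose that $L$ is admitted and $G:=G(L)>B$. Let $\sigma$ attain $G$, and put $d_q=d^\sigma_{u_q}$. Give the canonical client the queries $Q(T)=\lfloor K(|T|+\mathcal N(0,1/w))\rfloor$ for a large integer $K$. They are $w$-private in both notions. From the answers $y_q$ form
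\[
W=\frac1{K\sqrt G}\sum_qw_qd_qy_q .
\]
Without rounding, $W$ would be $\sum_qw_qd_q|E(u_q)|/\sqrt G$ plus an independent standard normal variable. Rounding lowers it by at most $\sum_qw_qd_q/(K\sqrt G)$. Choose $K$ so that $\mu:=\sqrt G-\sum_qw_qd_q/(K\sqrt G)>\sqrt B$.

On input $\emptyset$ we have $\Pr[W\ge z]\le\tail(z)$ for all $z$. On input $\{r\}$, with some probability $\pi>0$ every split sends all its records to the part selected by $\sigma$. In that event $|E(u_q)|=d_q$ for all $q$. Hence $\Pr[W\ge z]\ge\pi\tail(z-\mu)$ for all $z$. By Lemma~\ref{lem:tail} the accountant is not $B$-sound. \qed

\section{Proof of Theorem~\ref{thm:efficient}}\label{app:efficient}

Let $k\in\{0,1,2\}$, and let $y_u\ge0$ be given for each name. From the newest name to the oldest, compute
\[
z_u=y_u+\sum_{\substack{\text{assignment edges }u\to v\\\text{of weight }c}}c^kz_v
+\sum_{\substack{\text{partitions and}\\\text{splits of }u}}\max_jz_{v_j}.
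\]
We claim that $z_{\inp}=\max_\sigma\sum_uy_u\sum_{\rho\in\Pi^\sigma_u}c(\rho)^k$. Define $z^\sigma$ by the same recursion, with each maximum replaced by the part that $\sigma$ selects. Grouping live paths by their first edge shows that $z^\sigma_{\inp}$ is the expression being maximised. Induction gives $z^\sigma\le z$, with equality when $\sigma$ always selects a part with largest $z_{v_j}$. This proves the claim.

With $y$ the indicator of $u_q$, the cases $k=0$ and $k=1$ give $\omega_{u_q}$ and $s_{u_q}$. Two more passes, with $k=2$ and $k=1$, give $G_1$ and $G_2$. Each intermediate value is a sum over at most exponentially many paths, with a common denominator of polynomial length. So the time is polynomial.

For every routing, Cauchy--Schwarz gives
\[
\sum_{\rho\in\Pi^\sigma_u}c(\rho)^2\le(d^\sigma_u)^2\le\omega_u\sum_{\rho\in\Pi^\sigma_u}c(\rho)^2 ,
\]
and hence $G\le G_1\le\omega G$. Since $d^\sigma_u\le s_u$, we have $G\le G_2$. Also $w_qs_{u_q}^2\le G$ for each $q$, so
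\[
\sum_qw_qs_{u_q}d^\sigma_{u_q}\le\Big(\sum_qw_qs_{u_q}^2\Big)^{1/2}\Big(\sum_qw_q(d^\sigma_{u_q})^2\Big)^{1/2}\le\sqrt m\,G .
\]
Entries after the last query do not affect $G$, so soundness follows from Theorem~\ref{thm:exact}. The claim about slack follows because $G$, $\omega$ and $m$ do not increase on passing to a prefix. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{Label Cover} instance $I$ has a bipartite multigraph $(A,V,\Edges)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a partial map $\varphi_e:\Sigma\to\Gamma$ for each edge. A labelling of $A$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies $e=(a,b)$ if $\varphi_e$ maps the label of $a$ to that of $b$. The \emph{value} of $I$ is the largest fraction of edges that one labelling satisfies.

We use the theorem of Moshkovitz and Raz \cite{mr}. For any $\epsilon=\epsilon(n)>0$, a 3SAT formula of size $n$ reduces to an instance of value $1$ if it is satisfiable, and of value at most $\epsilon$ otherwise. The graph has size $n^{1+o(1)}\mathrm{poly}(1/\epsilon)$, and $\log|\Sigma|\le\mathrm{poly}(1/\epsilon)$ and $|\Gamma|\le\mathrm{poly}(1/\epsilon)$. The reduction takes time polynomial in $n$, $1/\epsilon$ and $|\Sigma|$. In particular, the gap problem is NP-hard for every constant $\epsilon$.

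\begin{lemma}\label{lem:gap}
Given $I$ and $\omega\ge2$, one can construct in time polynomial in $|I|$ and $\omega$ a ledger $L(I,\omega)$ with no splits, all stabilities $1$, multiplicity at most $\omega$, and at most $4|V||\Gamma|\max(\omega,|\Edges|)^2$ queries. Its cost satisfies $G\ge\omega^2$ if $I$ has value $1$, and $G\le G_0:=\omega(1+2\omega\epsilon)$ if $I$ has value at most $\epsilon$.
\end{lemma}
\begin{proof}
For each $a\in A$, partition $\inp$ into parts $v_{a,\lambda}$, $\lambda\in\Sigma$. Routings are then labellings $\sigma$ of $A$. For each edge $e=(a,b)$ and $\beta\in\Gamma$, let $u_{e,\beta}$ be the union of the $v_{a,\lambda}$ with $\varphi_e(\lambda)=\beta$. By a union we mean an assignment with all stabilities $1$. The number of live paths to $u_{e,\beta}$, and its flow, is $1$ if $\varphi_e(\sigma(a))=\beta$ and $0$ otherwise.

Take a prime $p$ between $\max(\omega,|\Edges|)$ and twice that number. For $b\in V$, let $\iota_b$ map $\mathbb Z_p$ to the edges at $b$ so that each edge has at most $\lceil p/\deg b\rceil\le2p/\deg b$ preimages. For each $b$, $\beta$ and $(i,j)\in\mathbb Z_p^2$, form the union of the $\omega$ tables
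\[
u_{\iota_b(i+kj),\beta},\qquad k=1,\dots,\omega,
\]
and query it with weight $\deg b/(|\Edges|p^2)$. The bounds on multiplicity and on the number of queries are immediate.

Fix $\sigma$, and let $f_{b,\beta}$ be the fraction of $i\in\mathbb Z_p$ for which $u_{\iota_b(i),\beta}$ has flow $1$. Then $\sum_\beta f_{b,\beta}\le1$. For uniform $(i,j)$ the $\omega$ points $i+kj$ are uniform and pairwise independent. Therefore
\[
\sum_qw_q(d^\sigma_{u_q})^2=\sum_b\frac{\deg b}{|\Edges|}\sum_\beta\big(\omega f_{b,\beta}+\omega(\omega-1)f_{b,\beta}^2\big).
\]
If $\sigma$ comes from a labelling that satisfies all edges, each $b$ has one $\beta$ with $f_{b,\beta}=1$, and the sum is $\omega^2$.

Now let the value be at most $\epsilon$. Label each $b$ by a $\beta$ that maximises $f_{b,\beta}$. This satisfies at least a fraction $\frac12\max_\beta f_{b,\beta}\ge\frac12\sum_\beta f^2_{b,\beta}$ of the edges at $b$. Hence $\sum_b\frac{\deg b}{|\Edges|}\sum_\beta f^2_{b,\beta}\le2\epsilon$, and the sum is at most $G_0$. \qed
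\end{proof}

\paragraph{Part 1}
By increasing $R$ we may assume that it is rational. Choose a rational constant $\epsilon>0$ such that
\begin{equation}\label{eq:theta}
\vartheta:=\frac{\omega^2}{RG_0}=\frac{\omega}{R(1+2\omega\epsilon)}>1 .
\end{equation}
Multiply all weights of $L(I,\omega)$ by $B/(RG_0)$. If the formula is unsatisfiable, the cost is at most $B/R$ and the ledger is admitted. If it is satisfiable, the cost is at least $\vartheta B>B$, and by Theorem~\ref{thm:exact} the ledger is not admitted. Admission is a conjunction of polynomially many tests of membership in $\Acc$. So unsatisfiability lies in $\mathrm P$ if $\Acc$ does, and in $\mathrm{NP}$ if $\Acc$ does.

\paragraph{Part 2}
Given $\gamma>0$, take $\omega=\lceil n^{\gamma'}\rceil$ and $\epsilon=1/\omega$, with $\gamma'>0$ so small that $\log|\Sigma|=O(n^\gamma)$. Then $G_0=3\omega$, and the ledger is built in time $2^{O(n^\gamma)}$. The bound on the number of queries does not involve $\Sigma$, so $m\le n^K$ for a constant $K$ and large $n$. Put $c=\gamma'/(2K)$, which gives $m^c\le\sqrt\omega$.

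Multiply all weights by $2B/\omega^2$. A satisfiable formula gives cost at least $2B$. An unsatisfiable one gives $m^cG\le6B/\sqrt\omega$, which is at most $B$ for large $n$. A sound polynomial-time accountant with slack $m^c$ thus decides the formula in time $2^{O(n^\gamma)}$. \qed

\section{Proof of Theorem~\ref{thm:monitor}}\label{app:monitor}

We use the monitor to decide whether a Label Cover instance $I$ has value $1$ or value at most $\epsilon$.

\paragraph{Constants}
Take $R$ rational and $\epsilon,G_0,\vartheta$ as in \eqref{eq:theta}. Let $\kappa$ be an integer such that the monitor takes at most $n^\kappa$ steps whenever the ledger and tables have total size at most $n^3$. Put $J=2\kappa+2$. Choose integers $K\ge1$ and $D>J$ so large that
\[
\mu^2:=\vartheta B\Big(\frac{D-J}{1+1/K}\Big)^2>BD^2 .
\]
Let $z,\gamma$ be given by Lemma~\ref{lem:tail} for this $\mu>0$, with $b=BD^2$ and $\pi=1$. None of these numbers depends on $I$.

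\paragraph{The Clients}
Let $N\ge|A||\Sigma|$ be the size of $L(I,\omega)$. Asymptotics refer to $N\to\infty$, and we assume that $N$ is large. Put
\[
M=2N^2,\quad c=KM|\Sigma|,\quad c'=c+M|\Sigma|,\quad h=c(D-J),\quad n=N^7 .
\]
Then $h=O(N^3)$, so $h\le\sqrt n$.

Obtain $L'$ from $L(I,\omega)$ by applying the partition for $a$ to a new table $F_a(\inp)$ of stability $c'$, and multiplying all weights by $B/(RG_0c'^2)$. The flows into queried tables are multiplied by $c'$, and the multiplicity is unchanged. So $R\cdot G(L')\le B$ if $I$ has value at most $\epsilon$.

All our clients have ledger $L'$ and implement unions by $\op{Copy}$. They use
\[
F_a(X)=\{\langle\lambda,i\rangle\mid\lambda\in\Sigma,\ 1\le i\le k_{a,\lambda}(X)\}
\]
and partition by $\lambda$. A client is thus specified by the integer functions $k_{a,\lambda}\ge0$. It is legal if $\sum_\lambda|k_{a,\lambda}(X)-k_{a,\lambda}(X')|\le c'$ for all $a$ and all neighbours $X,X'$. Below, $k_{a,\lambda}\le nM+h$ always holds, and inputs consist of at most $n$ strings of length $n$. The total size is then at most $n^3$, and the monitor takes at most $n^\kappa$ steps.

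\paragraph{The Test}
Let $\xi=(\xi_{a,\lambda,j})_{j\le n}$ be an array with entries in $\{0,\dots,M\}$, and let $U$ be a table with $|U|\le n$. Let $\Orc[\xi,U]$ be the legal client with
\[
k_{a,\lambda}(X)=\sum_{j=1}^{|X\cap U|}\xi_{a,\lambda,j}.
\]
Draw the entries of $\xi$ independently from $\nu(i)=\min(i,M-i)^2/Z$, $0\le i\le M$. The normalising constant is $Z=(M^3+2M)/12$, and $\nu(0)=\nu(M)=0$.

The experiment $\op{Test}(n')$ draws $\xi$ and a uniform $n'$-element set $U\subseteq\{0,1\}^n$, and runs the monitor on $L'$ and $U$ with client $\Orc[\xi,U]$. It can be simulated in polynomial time with negligible error. If $I$ has value at most $\epsilon$, both $\op{Test}(n-D)$ and $\op{Test}(n)$ pass with probability $1-o(1)$.

We show that if $I$ has value $1$, one of the two passes with probability below $1-\gamma/4$. Repeating both tests a constant number of times then decides $I$ with bounded error, which proves the theorem. So suppose that $\sigma$ is the left part of a labelling satisfying all edges, and that both tests pass with probability at least $1-\gamma/4$.

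\paragraph{Planting the Routing}
Draw $\xi$, a uniform $n$-element set $T_1\subseteq\{0,1\}^n$ and a uniform $D$-element set $H\subseteq T_1$. Put $T_0=T_1\setminus H$. Let $\Orc^*$ be the client with
\begin{align*}
k^*_{a,\lambda}(X)&=\sum_{j=1}^{|X\cap T_1|}\xi_{a,\lambda,j}+\mathbf 1[\lambda=\sigma(a)]\;g(X),\\
g(X)&=\min\big\{\,c\,|X\cap H|,\ \max(0,\,|X\cap T_1|-n+h)\,\big\}.
\end{align*}
One record changes each sum by at most $M$ and changes $g$ by at most $c$, so $\Orc^*$ is legal. We compare its runs on $T_0$ and $T_1$ with the two tests. In each comparison the monitor uses the same coins, so the runs agree until the oracles first disagree.

\medskip\noindent\textbf{Input $T_0$.}
The clients $\Orc^*$ and $\Orc[\xi,T_0]$ agree on every $X$ disjoint from $H$. The run with $\Orc[\xi,T_0]$ is $\op{Test}(n-D)$. Given that run, $H$ is a uniform $D$-element subset of $\{0,1\}^n\setminus T_0$. The run writes at most $n^\kappa$ records, so it meets $H$ with probability at most $Dn^\kappa/(2^n-n)=o(1)$.

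\medskip\noindent\textbf{Input $T_1$.}
Obtain $\xi^+$ from $\xi$ by adding $1$ to the entries $(a,\sigma(a),j)$ with $n-h<j\le n$. Its entries are still at most $M$. The clients $\Orc^*$ and $\Orc[\xi^+,T_1]$ agree on $X$ unless
\[
c\,|X\cap H|<\max(0,\,|X\cap T_1|-n+h).
\]
The right side is at most $h=c(D-J)$. So this inequality forces $|T_1\setminus X|<h$ and $|H\setminus X|>J$. Given the run with $\Orc[\xi^+,T_1]$, the set $H$ is uniform in $T_1$. A fixed set of fewer than $h$ records contains $J$ elements of $H$ with probability at most $2^D(h/n)^J\le2^Dn^{-\kappa-1}$. Summing over at most $n^\kappa$ oracle calls gives $o(1)$.

It remains to replace $\xi^+$ by $\xi$, which turns this run into $\op{Test}(n)$. Write $\mathrm{Hel}^2(P,P')=\sum_i(\sqrt{P(i)}-\sqrt{P'(i)})^2$. This quantity is subadditive on products, and total variation distance is at most $\mathrm{Hel}$. Between $\nu$ and its shift by $1$ it equals $M/Z\le12/M^2$. Exactly $h|A|$ entries are shifted. The total variation distance between $\xi$ and $\xi^+$ is therefore at most
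\[
\sqrt{12h|A|}\,/M\le\sqrt{6KD/N}=o(1).
\]

\paragraph{The Contradiction}
By the two comparisons, the probabilities that the monitor fails to pass $\Orc^*$ on $T_0$ and on $T_1$ have expected sum at most $\gamma/2+o(1)$. Fix $\xi,T_1,H$ for which both are at most $\gamma$. For this one client, the two releases are within total variation distance $\gamma$ of the ordinary noisy counts.

We have $g(T_0)=0$ and $g(T_1)=h$, and the entries of $\xi$ are non-negative. Hence
\[
k^*_{a,\lambda}(T_1)-k^*_{a,\lambda}(T_0)\ge h\cdot\mathbf 1[\lambda=\sigma(a)].
\]
Sizes add under $\op{Copy}$. So the $q$th count grows by at least $h\,d^\sigma_{u_q}$, where the flow is taken in $L(I,\omega)$. By the computation in Lemma~\ref{lem:gap}, the squared distance between the two count vectors, in units of the noise, is at least
\[
\frac{B}{RG_0c'^2}\,h^2\omega^2=\vartheta B\,(h/c')^2=\mu^2 .
\]
Some half-space therefore has probability $\tail(z)$ under the noisy counts on $T_0$, and probability at least $\tail(z-\mu)$ under those on $T_1$. By Lemma~\ref{lem:tail}, the two releases are not related by $\approx_{BD^2}$. But $|T_0\ominus T_1|=D$, so $B$-soundness and (Groups) say that they are. \qed

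\end{document}
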